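\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem*{prob}{Problem (BSLQ)}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\ii}{\mathrm i}

\title{A Sharp Mixing Criterion for Dimension-Free Backward Stochastic LQ Control with Markov Coefficients and One Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete-time backward stochastic linear quadratic problems with one scalar input and one scalar noise. The state matrices are Markov transition matrices. Each state of the chain has a position in a bounded subset of $\R^r$, and the noise coefficient runs periodically through the coordinates of that position. We ask whether the optimal cost on a fixed time interval stays bounded as the state dimension, the number $N$ of periods and the penalty on the initial state grow. Let $\tau_n$ be a nonincreasing sequence of times within which two states at distance at most $1/n$ can be coupled with a fixed probability. Assume a bound on the mean displacement of the chain, and that the input can produce a uniformly positive vector. We prove that the cost is uniformly bounded if $\sum_n\tau_n\log n<\infty$, even for a penalty $\exp(N^\kappa)$ with some $\kappa>0$. The condition is sharp: if the series diverges and $\inf_n n^{3/2}\tau_n>0$, there is a class of such systems on which the cost is unbounded for every penalty tending to infinity. No symmetry, time invariance or unique continuation is used. In continuous time we obtain null controllability by one scalar control for backward equations built on uniformly elliptic measurable diffusion matrices on a torus, on the Sierpi\'nski gasket, and on stable-like processes of index greater than one. There the noise coefficients form a bi-Lipschitz embedding, and the actuator is continuous, nonnegative and nonzero.
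\end{abstract}

\section{Introduction}

In a backward stochastic control problem the terminal state is a prescribed random target, and the controller pays for the effort spent and for the initial state that the target requires. The continuous-time backward stochastic linear quadratic (BSLQ) problem was solved by Lim and Zhou \cite{LZ}, and with indefinite weights by Sun, Wu and Xiong \cite{SWX}. Hu, Meng and Tang \cite{HMT} recently considered discrete-time systems whose homogeneous part is
\begin{equation}\label{eq:state}
y_k=A_k\E_{k-1}[y_{k+1}]+B_ku_k+C_k\E_{k-1}[y_{k+1}\omega_k],\qquad y_N=\xi .
\end{equation}

Our starting point is the role of $C_k$. It is absent from the Riccati recursion in \cite[Section 4.3]{HMT}, to which a term $C_k\Sigma_{k+1}C_k^\top$ has to be added (see Proposition \ref{pro:ric}). This term records the directions that a control reaches by being correlated with the noise. Without it, one input reaches at most $N$ directions in $N$ periods. With it, up to $2^N-1$ directions are available, but most of them are very expensive. The question is whether they are cheap enough for one input to control an arbitrarily large system at bounded cost.

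We answer this question for systems in which the $A_k$ are Markov matrices. These include monotone discretizations of parabolic equations. They also have a financial reading: $y_k(x)$ is the reserve required in regime $x$, the matrix $C_k$ carries a regime-dependent price of risk, and $u_k$ is a payment that may depend on the market noise but not on the regime. One payment rule has to make the initial reserve small in all regimes at once.

Under the assumptions of Section \ref{sec:problem}, the answer is governed by the time $\tau_n$ that the chain needs to mix states whose noise coefficients differ by at most $1/n$. The criterion is
\begin{equation}\label{eq:crit}
\sum_{n\ge2}\tau_n\log n<\infty .
\end{equation}
It relates to earlier work as follows.
\begin{enumerate}
\item The papers \cite{LZ,SWX,HMT} treat one fixed system. That the martingale term enlarges the reachable space goes back to Peng's rank condition \cite{Peng}. These results give no bound that is uniform in the dimension.
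\item Backward stochastic parabolic equations are null controllable by function-valued controls on an open set \cite{BRT,TZ}. Fadili \cite{Fad} gives a word-rank condition for heat systems with constant couplings. These proofs use Carleman or spectral inequalities, so they need unique continuation, which fails in several of our examples. The forward control problem behaves differently: there, space-dependent noise can destroy controllability \cite{HL}.
\item With Markov coefficients, controllability of a backward equation is dual to observability of a hidden Markov model, as shown by Kim and Mehta \cite{KM} for the notion of van Handel \cite{vH}. That notion is qualitative and corresponds to approximate controllability. We bound the cost.
\end{enumerate}

The paper has three main results.
\begin{enumerate}
\item Under Assumptions \ref{a:mix}--\ref{a:input} (local mixing, bounded displacement and a positive input), condition \eqref{eq:crit} bounds the cost independently of the dimension, of the number of periods and of the particular matrices $A_k$ (Theorem \ref{thm:main}).
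\item Among sequences with $\inf_n n^{3/2}\tau_n>0$, condition \eqref{eq:crit} is also necessary for such a bound to hold on all these classes of systems (Theorem \ref{thm:sharp}). For $\tau_n=n^{-1}\log^{-a}(n+1)$ the condition is exactly $a>2$.
\item Under the corresponding assumptions in continuous time, one scalar control steers the initial state exactly to zero (Theorem \ref{thm:cont}). Two-sided heat kernel bounds with scaling exponent greater than one suffice, for bi-Lipschitz noise coefficients and a continuous actuator $b\ge0$, $b\not\equiv0$ (Corollary \ref{cor:kernel}).
\end{enumerate}

Three ideas are borrowed. Alternating control and dissipation at finer and finer scales is the strategy of Lebeau and Robbiano \cite{LR}. Producing high modes from products of a few low ones is familiar from Agrachev and Sarychev \cite{AS}. The mixing assumption is a local form of Doeblin's condition.

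Section \ref{sec:problem} states the problem and the two main theorems. Section \ref{sec:rep} represents the state and the value function. Section \ref{sec:upper} constructs the control, and Section \ref{sec:lower} proves sharpness. Section \ref{sec:ex} treats continuous time and gives examples, and Section \ref{sec:concl} concludes.

We use the following notation. As in \cite{HMT}, $\F_k=\sigma(\omega_0,\dots,\omega_k)$, the field $\F_{-1}$ is trivial, $\E_k=\E[\,\cdot\mid\F_k]$, and the scalar noise satisfies only
\[
\E_{k-1}[\omega_k]=0,\qquad \E_{k-1}[\omega_k^2]=1 .
\]
Vectors are functions on a set $\X$, with supremum norm $|\cdot|_\infty$. For a random vector or scalar we put $\|v\|=(\E|v|_\infty^2)^{1/2}$. On $\R^r$, $|\cdot|$ is the maximum norm and $|\cdot|_1$ is the $\ell^1$ norm. A polynomial is \emph{multi-affine} if it has degree at most one in each variable.

\section{Problem Statement}\label{sec:problem}

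Fix $T>0$, an integer $r\ge1$, numbers $\delta,\gamma\in(0,1]$ and $\Lambda\ge1$, and a nonincreasing positive sequence $\tau=(\tau_n)_{n\ge1}$. We call these the \emph{parameters}. For $N\ge2$ put $h=T/N$ and $N'=\lfloor N/2\rfloor$.

Let $\X$ be a finite set, let $A_0,\dots,A_{N-1}$ be Markov matrices on $\X$, and let $b_k\in\R^\X$. At time $k$ each $x\in\X$ has a position
\[
p_k(x)=(p_k^1(x),\dots,p_k^r(x))\in[-\Lambda,\Lambda]^r .
\]
Let $j(k)\in\{1,\dots,r\}$ be congruent to $k+1$ modulo $r$. We consider \eqref{eq:state} with
\begin{equation}\label{eq:coef}
B_k=hb_k,\qquad C_k=\sqrt h\,\operatorname{diag}(c_k)A_k,\qquad c_k=p_k^{j(k)} .
\end{equation}
A control is admissible if each $u_k$ is real, square integrable and $\F_{k-1}$-measurable. The terminal state $\xi$ is square integrable and $\F_{N-1}$-measurable. For a penalty $g>0$ the cost is
\begin{equation}\label{eq:cost}
\mathcal J_g(N,\xi;u)=\frac g{2|\X|}\sum_{x\in\X}y_0(x)^2+\frac h2\sum_{k=0}^{N-1}\E u_k^2 .
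\end{equation}
This is the cost of \cite{HMT} with $G_0=gI/|\X|$, $R_k=h$ and all other weights zero.

\begin{prob}
Minimize \eqref{eq:cost} over the admissible controls. The minimum is denoted by $V_g(N,\xi)$.
\end{prob}

Write $A_{k,l}=A_k\cdots A_{l-1}$. Let $(X_k)$ be the Markov chain with transitions $A_k$, independent of the noise, and let $\bE_{k,x}$ be the expectation over the chain started from $X_k=x$.

\begin{ass}[Local mixing]\label{a:mix}
If $(l-k)h\ge\tau_n$ and $|p_k(x)-p_k(x')|\le1/n$, then
\[
|A_{k,l}f(x)-A_{k,l}f(x')|\le2(1-\delta)|f|_\infty\quad\text{for all }f.
\]
Equivalently, the laws of $X_l$ started from $x$ and from $x'$ share mass at least $\delta$.
\end{ass}

\begin{ass}[Displacement]\label{a:disp}
There are numbers $0=\theta_0\le\dots\le\theta_N\le\Lambda$ such that
\[
\bE_{k,x}|p_l(X_l)-p_k(x)|\le(\theta_l-\theta_k)^\gamma\quad\text{for all }k\le l\text{ and }x\in\X .
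\]
\end{ass}

\begin{ass}[Input]\label{a:input}
There are deterministic numbers $w_k$, equal to zero for $k<N'$, such that $h\sum_kw_k^2\le\Lambda$ and
\[
\beta:=h\sum_{k=N'}^{N-1}w_kA_{N',k}b_k\quad\text{satisfies}\quad\delta\le\beta\le1 .
\]
\end{ass}

For example, Assumption \ref{a:input} holds if $b_k\equiv1$ and $\Lambda\ge2/T$. Let $\mathfrak C$ be the class of all systems \eqref{eq:state}, \eqref{eq:coef}, with any $N\ge2$ and any $\X$, that satisfy Assumptions \ref{a:mix}--\ref{a:input} with the given parameters.

\begin{thm}\label{thm:main}
Suppose that \eqref{eq:crit} holds. There are $K,\kappa>0$, depending only on the parameters, with the following property. For every system in $\mathfrak C$ and every $\xi$ there is an $\F_{N'-1}$-measurable real random variable $U$ such that the control $u_k=w_kU$ gives
\begin{equation}\label{eq:main}
\|U\|\le K\|\xi\|,\qquad |y_0|_\infty\le Ke^{-N^\kappa}\|\xi\| .
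\end{equation}
In particular, $V_g(N,\xi)\le\Lambda K^2\|\xi\|^2$ for all $g\le e^{N^\kappa}$.
\end{thm}

\begin{thm}\label{thm:sharp}
Suppose that \eqref{eq:crit} fails and that $\inf_nn^{3/2}\tau_n>0$. Let $r=2$, $\delta=1/8$, $\gamma=1/2$, and let $\Lambda$ be large enough in terms of $T$ and $\tau$. Then for every positive sequence $g_N\to\infty$, the values $V_{g_N}(N,\xi)$ are unbounded over the systems in $\mathfrak C$ and the deterministic $\xi$ with $|\xi|_\infty\le1$.
\end{thm}

\begin{rmk}\label{r:general}
The proof of \eqref{eq:main} does not use the finiteness of $\X$. It applies to Markov kernels on any measurable space, with vectors replaced by bounded measurable functions and random vectors taken to be strongly measurable. We use this in Section \ref{sec:ex}.
\end{rmk}

\section{Representation of the State and the Value Function}\label{sec:rep}

For $k\le l$ and a square integrable $\F_{l-1}$-measurable vector $v$, let $\Phi_{k,l}v$ be the value at time $k$ of the uncontrolled solution with $y_l=v$. Then $\Phi_{k,l}\Phi_{l,m}=\Phi_{k,m}$, and by linearity
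\begin{equation}\label{eq:duh}
y_k=\Phi_{k,N}\xi+h\sum_{l=k}^{N-1}\Phi_{k,l}(b_lu_l).
\end{equation}
Put
\[
Z_{k,l}=\prod_{m=k}^{l-1}\bigl(1+\sqrt h\,c_m(X_m)\omega_m\bigr).
\]
If $P$ is a multi-affine polynomial in the noise variables, $\widehat P$ denotes the result of substituting $\sqrt h\,c_m(X_m)$ for each variable $\omega_m$.

\begin{lem}\label{lem:rep}
Let $t=(l-k)h$. Then
\begin{gather}
(\Phi_{k,l}v)(x)=\bE_{k,x}\E_{k-1}[Z_{k,l}\,v(X_l)],\label{eq:FK}\\
\|\Phi_{k,l}v\|\le e^{\Lambda^2t/2}\|v\|,\qquad
\|\Phi_{k,l}v-A_{k,l}\E_{k-1}v\|\le(e^{\Lambda^2t}-1)^{1/2}\|v\| .\label{eq:est}
\end{gather}
If $f$ is deterministic and $P$ is multi-affine in $\omega_k,\dots,\omega_{l-1}$ with square integrable $\F_{k-1}$-measurable coefficients, then
\begin{equation}\label{eq:hat}
\Phi_{k,l}(Pf)(x)=\bE_{k,x}[\widehat P\,f(X_l)] .
\end{equation}
\end{lem}

\begin{proof}
Formula \eqref{eq:FK} follows from \eqref{eq:state} and \eqref{eq:coef} by backward induction.

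The products $\omega_S=\prod_{m\in S}\omega_m$, $S\subset\{k,\dots,l-1\}$, are orthonormal under $\E_{k-1}$. Indeed, conditioning on the past of the largest index in $S\cup S'$ either removes that index from both sets or shows that $\E_{k-1}[\omega_S\omega_{S'}]=0$. Hence, for each path of the chain,
\[
\E_{k-1}Z_{k,l}^2\le e^{\Lambda^2t},\qquad
\E_{k-1}(Z_{k,l}-1)^2\le e^{\Lambda^2t}-1,\qquad
\E_{k-1}[Z_{k,l}\,\omega_S]=\widehat{\omega_S} .
\]
The first two bounds and the Cauchy--Schwarz inequality give \eqref{eq:est}. The identity gives \eqref{eq:hat}.
\end{proof}

The next formula is the standard Gramian representation. We include it to identify the term behind Theorem \ref{thm:main}.

\begin{pro}\label{pro:ric}
Let $\varphi_0=\Phi_{0,N}\xi$ and
\[
\Sigma_k=A_k\Sigma_{k+1}A_k^\top+C_k\Sigma_{k+1}C_k^\top+h^{-1}B_kB_k^\top,\qquad\Sigma_N=0 .
\]
Then $V_g(N,\xi)=\frac12\langle(G_0^{-1}+\Sigma_0)^{-1}\varphi_0,\varphi_0\rangle$.
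\end{pro}

\begin{proof}
Write $y_0=\varphi_0+\mathcal Mu$, and give the controls the inner product $h\sum_k\E[u_ku_k']$. If $\pi_0$ is deterministic and $\pi_{k+1}=(A_k+C_k\omega_k)^\top\pi_k$, then $\langle\pi_0,\mathcal Mu\rangle=\sum_k\E[u_kB_k^\top\pi_k]$. Therefore
\[
\langle\mathcal M\mathcal M^*\pi_0,\pi_0\rangle=h^{-1}\sum_k\E(B_k^\top\pi_k)^2=\langle\Sigma_0\pi_0,\pi_0\rangle ,
\]
where the last equality follows by telescoping $\E\langle\Sigma_k\pi_k,\pi_k\rangle$. The minimizer is $u=-\mathcal M^*(G_0^{-1}+\Sigma_0)^{-1}\varphi_0$, and substitution gives the value.
\end{proof}

\begin{rmk}
Theorem \ref{thm:main} is false without the $C_k$ term. If $C_k=0$ and $b_k\equiv1$, a control only adds a constant vector to $y_0$. Then $V_g$ is at least $g/2$ times the variance of the entries of $A_{0,N}\E\xi$.
\end{rmk}

\section{Construction of a Control with Bounded Cost}\label{sec:upper}

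In this section \eqref{eq:crit} holds, so $\tau_n\to0$. The letter $c$ without a subscript denotes constants that depend only on the parameters, and ``$n$ large'' means larger than such a constant.

Fix a probability density $\mathcal K$ on $\R^r$ with $\int_{|z|\ge1/2}\mathcal K\le\delta/8$ whose Fourier transform vanishes outside some set $\{|\zeta|_1\le\alpha\}$. A product of rescaled Fej\'er kernels will do. Put
\[
q=3+(\alpha\Lambda+r+4)/\gamma .
\]

\subsection{Synthesis of Plane Waves}

By \eqref{eq:hat}, a polynomial in the noise acts as the same polynomial in the positions of the chain. A polynomial of degree about $n$ can amplify a single jump of the chain exponentially in $n$. We avoid this by multiplying factors of degree about $\log n$.

\begin{lem}\label{lem:wave}
Let $n$ be large, and let the integers $k\ge0$ and $L\le N-k$ satisfy
\[
L\ge n^2,\qquad Lh\ge n^{-q},\qquad\theta_{k+L}-\theta_k\le n^{3-q}.
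\]
For $|\zeta|_1\le\alpha n$ there is a multi-affine polynomial $P_\zeta$ in $\omega_k,\dots,\omega_{k+L-1}$, with deterministic complex coefficients continuous in $\zeta$, such that
\[
\E_{k-1}|P_\zeta|^2\le n^{cn},\qquad
\bE_{k,x}\bigl|\widehat P_\zeta-e^{\ii\zeta\cdot p_k(x)}\bigr|\le n^{-r-1}\quad(x\in\X).
\]
\end{lem}

\begin{proof}
\textbf{(Construction)} Put $M=\lceil n/\log n\rceil$ and $\lambda=\alpha\Lambda\log n$. Let $J$ be the least integer with $2^{-J}e^{2\lambda}\le n^{-r-3}$. Then $J\le c\log n$ and $MJ\le cn$, so $a=\lfloor L/(rMJ)\rfloor\ge1$.

Starting at $k$, mark off $M$ consecutive blocks. Block $m$ starts at time $k_m$ and consists of $J$ consecutive cells $D_{m,1},\dots,D_{m,J}$ of $ra$ steps each. In every cell, $j(l)$ takes each value exactly $a$ times. Define
\[
\eta_{m,s}=\frac{\ii}{Ma\sqrt h}\sum_{l\in D_{m,s}}\zeta_{j(l)}\omega_l,\qquad
Q_m=\sum_{s=0}^J\frac{\eta_{m,1}\cdots\eta_{m,s}}{s!},\qquad
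P_\zeta=\prod_{m=1}^MQ_m .
\]
The cells are disjoint, so $P_\zeta$ is multi-affine.

\textbf{(Cost)} By orthonormality, $\E_{k-1}|P_\zeta|^2$ is the sum of the squared moduli of the coefficients. This sum is multiplicative for polynomials in disjoint sets of variables. For $\eta_{m,s}$ it equals
\[
\frac{\sum_j\zeta_j^2}{M^2ah}\le(\alpha\log n)^2\cdot2rMJ\,n^q\le n^{q+2}.
\]
Hence $\E_{k-1}|P_\zeta|^2\le(3n^{(q+2)J})^M\le n^{cn}$.

\textbf{(Accuracy)} By Assumption \ref{a:disp} and the choice of $q$, the conditional mean displacement between any two times in $[k,k+L]$ is at most $\Delta=n^{-\alpha\Lambda-r-4}$. Put $z_m=\ii\zeta\cdot p_{k_m}(X_{k_m})/M$. We have
\[
\widehat\eta_{m,s}=\frac{\ii}{Ma}\sum_{l\in D_{m,s}}\zeta_{j(l)}\,p_l^{j(l)}(X_l).
\]
Thus $|\widehat\eta_{m,s}|\le\lambda$ and $|z_m|\le\lambda$. Given the chain up to time $k_m$, the mean of $|\widehat\eta_{m,s}-z_m|$ is at most $\alpha\Delta\log n$. Replace the factors $\widehat\eta_{m,s}$ by $z_m$ one at a time, and use $\sum_{s>J}\lambda^s/s!\le2^{-J}e^{2\lambda}$. This gives
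\[
|\widehat Q_m-e^{z_m}|\le n^{-r-3}+e^\lambda\sum_{s=1}^J|\widehat\eta_{m,s}-z_m| .
\]
Since $e^\lambda=n^{\alpha\Lambda}$, the conditional mean of the left side is at most $\epsilon=2n^{-r-3}$. As $|e^{z_m}|=1$, that of $|\widehat Q_m|$ is at most $1+\epsilon$. In the identity
\[
\prod_m\widehat Q_m-\prod_me^{z_m}
=\sum_m\Bigl(\prod_{m'<m}e^{z_{m'}}\Bigr)(\widehat Q_m-e^{z_m})\prod_{m'>m}\widehat Q_{m'},
\]
take moduli and condition successively, starting from the last block. The mean modulus is at most $(1+\epsilon)^M-1\le4n^{-r-2}$. Finally,
\[
\bE_{k,x}\Bigl|\prod_me^{z_m}-e^{\ii\zeta\cdot p_k(x)}\Bigr|\le|\zeta|_1\Delta\le\alpha n^{-r-3}.
\]
The two errors add up to at most $n^{-r-1}$ for large $n$.
\end{proof}

\subsection{One Stage of the Control}

Put $\vartheta=1-\delta^2/2$. The next lemma reduces the state by the factor $\vartheta$ in a time close to $\tau_n$.

\begin{lem}\label{lem:stage}
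There is $\Gamma>0$, depending only on the parameters, such that the following holds for large $n$. Let $h\le n^{-q-2}$, let $l\le N'$ satisfy $lh\ge\tau_n+2n^{-2}$, and let $v$ be square integrable and $\F_{l-1}$-measurable. Then there are $k<l$ with $(l-k)h\le\tau_n+2n^{-2}$ and an $\F_{N'-1}$-measurable real $U$ such that
\[
\|U\|\le n^{\Gamma n}\|v\|,\qquad
\|\Phi_{k,l}v+\Phi_{k,N'}(U\beta)\|\le\vartheta\|v\| .
\]
\end{lem}

\begin{proof}
\textbf{(Choice of $k$)} Let $L=\lceil n^{-q}/h\rceil$, so that $L\ge n^2$ and $Lh\le2n^{-q}$. Take $\lfloor n^{q-2}/2\rfloor$ consecutive intervals of $L$ steps, the last of which ends at $l-\lceil\tau_n/h\rceil$. On one of them, say $[k,k+L]$, the increment of $\theta$ is at most $3\Lambda n^{2-q}\le n^{3-q}$. Lemma \ref{lem:wave} applies to this interval, and $\tau_n\le(l-k)h\le\tau_n+2n^{-2}$.

\textbf{(A band-limited approximation)} Put $f=A_{k,l}\E_{k-1}v$ and $\varrho=|\E_{k-1}v|_\infty$. Then $|f|_\infty\le\varrho$ and $\|\varrho\|\le\|v\|$. For $z\in\R^r$, let $\mu(z)$ be the midpoint between the infimum and the supremum of $f$ on $\{x:|p_k(x)-z|<1/(2n)\}$, with $\mu(z)=0$ if this set is empty. The function $\mu$ is Borel in $z$ and depends continuously on $f$ in the supremum norm. It satisfies $|\mu|\le\varrho$ and vanishes for $|z|>\Lambda+1$. By Assumption \ref{a:mix},
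\[
|f(x)-\mu(z)|\le(1-\delta)\varrho\quad\text{whenever }|p_k(x)-z|<1/(2n).
\]
Let $F$ be the convolution of $\mu$ with $n^r\mathcal K(n\,\cdot)$. Then
\begin{equation}\label{eq:F}
|f(x)-F(p_k(x))|\le(1-\delta)\varrho+2\varrho\cdot\delta/8=(1-3\delta/4)\varrho .
\end{equation}
By Fourier inversion, $F(z)=\int_{|\zeta|_1\le\alpha n}\phi(\zeta)e^{\ii\zeta\cdot z}\,d\zeta$, where $\phi$ is $\F_{k-1}$-measurable and $\int|\phi|\le cn^r\varrho$.

\textbf{(The control)} Set
\[
U=-\operatorname{Re}\int_{|\zeta|_1\le\alpha n}\phi(\zeta)P_\zeta\,d\zeta .
\]
Lemma \ref{lem:wave} and the conditional Minkowski inequality give $\|U\|\le n^{\Gamma n}\|v\|$. Put $\beta_k=A_{k,N'}\beta$, so that $\delta\le\beta_k\le1$. By \eqref{eq:hat} and Lemma \ref{lem:wave},
\[
|\Phi_{k,N'}(U\beta)(x)+\beta_k(x)F(p_k(x))|\le c\varrho/n .
\]
By \eqref{eq:F},
\[
|f-\beta_kF(p_k)|\le(1-\beta_k)|f|+\beta_k|f-F(p_k)|\le(1-3\delta^2/4)\varrho .
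\]
Together with \eqref{eq:est}, these bounds give
\[
\|\Phi_{k,l}v+\Phi_{k,N'}(U\beta)\|
\le\Bigl(1-\frac{3\delta^2}4+\frac cn+\bigl(e^{\Lambda^2(\tau_n+2n^{-2})}-1\bigr)^{1/2}\Bigr)\|v\| .
\]
The factor on the right is at most $\vartheta$ for large $n$.
\end{proof}

\subsection{Summation of the Stages}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $n\ge2$ let $s_n$ be the least integer with $\vartheta^{s_n}\le n^{-2(\Gamma+1)}$. Then $s_n\le c\log n$. By \eqref{eq:crit} we can fix $n_1\ge2$, depending only on the parameters, such that Lemma \ref{lem:stage} holds for $n\ge n_1$ and
\begin{equation}\label{eq:time}
\sum_{n\ge n_1}s_n(\tau_n+2n^{-2})\le T/3\le N'h .
\end{equation}
Put $\kappa=1/(q+2)$ and $n_2=\lfloor h^{-\kappa}\rfloor$. If $n_2<n_1$, then $N\le c$, and $U=0$ satisfies \eqref{eq:main} by \eqref{eq:est}. Assume now that $n_2\ge n_1$.

Start from $l=N'$ and $v=v_0:=\Phi_{N',N}\xi$. For $n=n_1,\dots,n_2$ in turn, apply Lemma \ref{lem:stage} $s_n$ times. After each application replace $(l,v)$ by $(k,\Phi_{k,l}v+\Phi_{k,N'}(U\beta))$. By \eqref{eq:time}, enough time remains at every stage. If $U_*$ is the sum of the variables $U$ chosen so far, the current pair always satisfies
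\[
v=\Phi_{l,N'}(v_0+U_*\beta).
\]

After the stages with index at most $n$ we have $\|v\|\le c\,(n!)^{-2(\Gamma+1)}\|\xi\|$. This also holds for $n=n_1-1$, before the first stage. Since $(n!)^2\ge n^n$, the final sum satisfies
\[
\|U_*\|\le c\sum_{n\ge n_1}s_nn^{\Gamma n}\bigl((n-1)!\bigr)^{-2(\Gamma+1)}\|\xi\|
\le c\sum_{n\ge n_1}s_nn^{2(\Gamma+1)-n}\|\xi\|\le c\|\xi\| .
\]
The control $u_k=w_kU_*$ is admissible, because $w_k=0$ for $k<N'$. By \eqref{eq:duh} and \eqref{eq:hat} it gives $y_{N'}=v_0+U_*\beta$. Hence $y_0=\Phi_{0,l}v$ for the final pair $(l,v)$, and
\[
|y_0|_\infty\le c\,n_2^{-n_2}\|\xi\|\le c\,e^{-N^\kappa}\|\xi\| .
\]
This proves \eqref{eq:main}. Inserting this control in \eqref{eq:cost} gives the bound on $V_g$.
\end{proof}

\begin{rmk}
If also $|b_k|_\infty\le\Lambda$, then \eqref{eq:duh} and \eqref{eq:est} give $\max_k\|y_k\|\le c\|\xi\|$ for this control. The cost therefore stays bounded after adding running terms of modulus at most $ch(|\E_{k-1}y_{k+1}|_\infty^2+u_k^2)$. This covers state weights and cross terms of the kind used in \cite{HMT}.
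\end{rmk}

\section{Sharpness of the Criterion}\label{sec:lower}

We now prove Theorem \ref{thm:sharp}. The chain moves on a lattice in the circle, and the target is the parity of its site. The lattice becomes coarser as time passes. Because the series in \eqref{eq:crit} diverges, the coarsening can fill all of $[0,T]$ and still end on a lattice as fine as we please.

\subsection{The Chain}

Splitting the sum at $3^m=s$ shows that there is an absolute constant $\epsilon_0>0$ with
\begin{equation}\label{eq:eps}
\epsilon_0\sum_{m\ge1}m3^m\min(1,3s^29^{-m})\le\tfrac14s\log s\qquad(s\ge3).
\end{equation}
Put $\nu_m=\lfloor\epsilon_0m3^m\rfloor$. For $m\ge0$ let $d_m$ be the largest of the numbers $T,T/2,T/4,\dots$ that does not exceed $\tau_{3^{m+1}}$. Then $d_m/d_{m+1}$ is an integer and $d_m\ge\min(T,\tau_{3^{m+1}}/2)$. Since $\tau$ is nonincreasing and \eqref{eq:crit} fails, $\sum_m\nu_md_m=\infty$.

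Choose $m_0\ge1$ with $\nu_{m_0}\ge1$, and set
\[
t_{m_0}=T,\qquad t_{m+1}=\max(0,t_m-\nu_md_m).
\]
Let $m_1$ be the first index with $t_{m_1+1}=0$. By induction $t_m\in d_m\Z$. Let $N$ be any power of two with $h\le d_{m_1}$.

At times in $[t_{m+1},t_m)$ the chain has \emph{level} $m$, and at time $T$ it has level $m_0$. At level $m$ it occupies a site $a\in\Z/(2\cdot3^m)\Z$, with angle $\Theta=\pi a3^{-m}$, position $(\cos\Theta,\sin\Theta)$ and sign $\chi=(-1)^a$. A step that ends at a time $t\in(t_{m+1},t_m]$ performs the following moves, in order, and otherwise leaves the site unchanged.
\begin{itemize}
\item \emph{Kick.} If $t\in d_m\Z$, let the \emph{index} $j\le m$ be the least $j\ge0$ with $t\in d_j\Z$, and put $R=3^{m-j+1}$. Add $2Y+\varepsilon$ to $a$. Here $Y$ is uniform on $\{-R,\dots,R\}$, and $\varepsilon$ equals $0$ with probability $3/4$ and $\pm1$ with probability $1/8$ each. All these variables are independent.
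\item \emph{Merge.} If $t=t_m$ and $m>m_0$, take $e\in\{-1,0,1\}$ with $e\equiv a\pmod3$, and move to the site $a'=(a+2e)/3$ of level $m-1$. This preserves the sign and changes the angle by $2\pi e3^{-m}$.
\end{itemize}
To have one state set at all times, take $\X=\{0,\dots,2\cdot3^{m_1}-1\}$. At level $m$ a state represents its residue modulo $2\cdot3^m$, and each step ends at the least representative of the new site. Finally, let $b_k\equiv1$.

\begin{lem}\label{lem:class}
These systems belong to $\mathfrak C$ with $r=2$, $\delta=1/8$, $\gamma=1/2$ and a constant $\Lambda$ depending only on $T$ and $\tau$.
\end{lem}

\begin{proof}
Assumption \ref{a:input} holds once $\Lambda\ge2/T$.

\textbf{(Local mixing)} Consider two states at a time $t\le T-\tau_n$ of level $m$ whose positions differ by at most $1/n$. Let $3^j\le n<3^{j+1}$. Their angular distance is at most $\pi3^{-j}$. If $j>m$, they represent the same site, and their laws agree after one step.

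Let $j\le m$, and let $t'$ be the first multiple of $d_j$ after $t$. Then $t'-t\le d_j\le\tau_n$. The step ending at $t'$ starts at a level $m'\ge j$. This is clear if $j<m_0$, and otherwise it follows from $t<t_j\in d_j\Z$. So this step contains a kick of index at most $j$.

Run the two chains with the same kicks until then. Kicks do not change their angular distance, and merges increase it by at most $4\pi\sum_{i>j}3^{-i}=2\pi3^{-j}$ in total. Just before the kick at $t'$, they are therefore at most $3^{m'-j+1}\le R$ sites apart. The variable $2Y+\varepsilon$ gives mass at least $1/(8(2R+1))$ to every integer in $[-2R,2R]$. Hence the two laws after the kick share mass at least $1/8$. Later steps cannot decrease the shared mass.

\textbf{(Displacement)} The angular increments due to kicks are independent and centered, and a kick of index $j$ has size at most $7\pi3^{-j}$. Any set of merges moves the angle by at most $3\pi3^{-m}$, where $m$ is the lowest level from which one of them starts. So Assumption \ref{a:disp} holds with $\gamma=1/2$ if $\theta$ increases by $2(7\pi3^{-j})^2$ at each kick of index $j$ and by $2(3\pi3^{-m})^2$ at the merge from level $m$. There are at most $T/d_j=O(3^{3j/2})$ kicks of index $j$, because $\inf_nn^{3/2}\tau_n>0$. Thus $\theta_N$ is bounded in terms of $T$ and $\tau$.
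\end{proof}

\subsection{The Lower Bound}

Let $X_0$ be uniform on $\X$, and write $\bE$ for the resulting expectation. Let $\Theta_k$ and $\chi_k$ be the angle and the sign after $k$ steps. Let $\nu$ be the total number of kicks, which does not depend on $N$.

\begin{lem}\label{lem:hidden}
We have $\bE[\chi_0\chi_N]=2^{-\nu}$. If $S\subset\{0,\dots,N-1\}$ has $s$ elements, then
\[
\Bigl|\bE\Bigl[\chi_0\prod_{k\in S}c_k(X_k)\Bigr]\Bigr|\le
\begin{cases}0,&s<3^{m_0},\\ 2^{-\nu}s^{s/4},&s\ge3^{m_0}.\end{cases}
\]
\end{lem}

\begin{proof}
After every move, the site is uniform on its lattice and independent of the variables $(Y,\varepsilon)$ and $e$ of the moves made so far, and these variables are mutually independent. This follows by induction. A kick is an independent translation. For a merge, $a\mapsto(a',e)$ is a bijection onto a product set, with inverse $a=3a'-2e$.

Only kicks change the sign, so $\chi_0=\chi_N\prod_{\text{kicks}}(-1)^\varepsilon$. Since $\bE(-1)^\varepsilon=1/2$, the first claim follows.

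Each $c_k(X_k)$ is $\cos\Theta_k$ or $\sin\Theta_k$. The product over $S$ is therefore a combination of terms $\exp(\ii\sum_{k\in S}\pm\Theta_k)$ whose coefficients have moduli summing to one. Write each $\Theta_k$ as $\Theta_N$ minus the later angular increments. The expectation of $\chi_0$ times one such term then splits into one factor for $\Theta_N$ and one for each move. Each factor involves an integer $o$ with $|o|\le s$.

The factor for $\Theta_N$ is $\bE[\chi_Ne^{\ii o\Theta_N}]=\bE e^{\ii(3^{m_0}+o)\Theta_N}$. It vanishes if $s<3^{m_0}$, and it always has modulus at most one. The factor for a merge also has modulus at most one. For a kick at level $m$,
\[
\bigl|\bE\bigl[(-1)^\varepsilon e^{-\ii o\pi3^{-m}(2Y+\varepsilon)}\bigr]\bigr|
\le\tfrac34-\tfrac14\cos(\pi o3^{-m})
\le\tfrac12\exp\bigl(\min(1,3s^29^{-m})\bigr).
\]
There are at most $\nu_m$ kicks at level $m$, so \eqref{eq:eps} gives the stated bound.
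\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Take the system of Lemma \ref{lem:class} with $\xi(x)=(-1)^x$, and put $O_k=\bE[\chi_0Z_{0,k}]$. By \eqref{eq:duh}, \eqref{eq:FK} and Lemma \ref{lem:hidden}, every admissible control satisfies
\[
\bE[\chi_0y_0(X_0)]=2^{-\nu}+h\sum_{k=0}^{N-1}\E[u_kO_k].
\]
Expand $O_k$ in the orthonormal products $\omega_S$. Lemma \ref{lem:hidden} and the bound $\binom Nsh^s\le T^s/s!$ give
\[
\E O_k^2\le4^{-\nu}\rho(m_0),\qquad\rho(m_0)=\sum_{s\ge3^{m_0}}\frac{T^ss^{s/2}}{s!}.
\]
The Cauchy--Schwarz inequality, applied at the optimal control, now yields
\[
1\le\sqrt{2V_{g_N}(N,\xi)}\,\Bigl(2^\nu g_N^{-1/2}+\sqrt{T\rho(m_0)}\Bigr).
\]
Letting $N\to\infty$ through powers of two, we get $\liminf V_{g_N}(N,\xi)\ge1/(2T\rho(m_0))$. Since $\rho(m_0)$ is the tail of a convergent series, this lower bound tends to infinity with $m_0$.
\end{proof}

\section{Continuous Time and Examples}\label{sec:ex}

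\subsection{A Finite-Dimensional Example}

Let $\X=(\Z/M\Z)^d$ with $M\ge4d$, and take $T=1$ and $N=M^2$. Let $A_k$ be the lazy random walk with arbitrary edge conductances in $[\lambda^{-1},\lambda]$. This is an explicit finite difference scheme for a heterogeneous heat equation. Put
\[
p_k(x)=\bigl(\cos(2\pi x_j/M),\ \sin(2\pi x_j/M)\bigr)_{j\le d},\qquad b_k=M^d\mathbf 1_{\{0\}},
\]
so that the input acts at a single site.

Delmotte \cite{Del} proved two-sided Gaussian bounds for the periodic lift of this walk, valid when the number of steps is at least the graph distance, with constants depending only on $d$ and $\lambda$. They give Assumption \ref{a:mix} with $\tau_n$ a multiple of $n^{-2}$, Assumption \ref{a:disp} with $\gamma=1/2$, and Assumption \ref{a:input} with $w_k$ constant on the last quarter of the horizon and zero before. By Theorem \ref{thm:main}, the optimal cost for $\|\xi\|\le1$ and $g\le e^{N^\kappa}$ is bounded independently of $M$ and of the conductances. For $d\ge3$ there are far fewer periods than states.

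\subsection{Null Controllability in Continuous Time}

Let $(X_t)$ be a Markov process with c\`adl\`ag paths on a compact metric space $\X$, with transition operators $P_{s,t}$ and generator $\mathcal L_t$. Let $p:\X\to\R^r$ and $b:\X\to\R$ be continuous, and let $W$ be an independent $r$-dimensional Brownian motion with filtration $(\F^W_t)$. We understand the backward equation
\begin{equation}\label{eq:bspde}
dy=-(\mathcal L_ty+p\cdot z+bu)\,dt+z\cdot dW,\qquad y(T)=\xi,
\end{equation}
through its Feynman--Kac representation, the analogue of \eqref{eq:duh} and \eqref{eq:FK}:
\begin{equation}\label{eq:FKc}
y(0,x)=\bE_{0,x}\E\Bigl[Z_T\xi(X_T)+\int_0^TZ_tb(X_t)u_t\,dt\Bigr].
\end{equation}
Here $Z$ is the stochastic exponential of $\int p(X_t)\cdot dW_t$.

\begin{thm}\label{thm:cont}
Suppose that \eqref{eq:crit} holds and that
\begin{enumerate}
\item[(i)] $|P_{s,t}f(x)-P_{s,t}f(x')|\le2(1-\delta)|f|_\infty$ whenever $t-s\ge\tau_n$ and $|p(x)-p(x')|\le1/n$;
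\item[(ii)] $\bE_{s,x}|p(X_t)-p(x)|\le\Lambda(t-s)^\gamma$;
\item[(iii)] $P_{T/2,t}\,b\ge\delta$ for $3T/4\le t\le T$.
\end{enumerate}
Then for every strongly $\F_T^W$-measurable $\xi$ with $\|\xi\|<\infty$ there is an $\F^W_{T/2}$-measurable real $U$ with $\|U\|\le K\|\xi\|$ such that the control $u=U\mathbf 1_{[3T/4,T]}$ gives $y(0,x)=0$ for all $x$. The constant $K$ depends only on the parameters and on $|p|_\infty$ and $|b|_\infty$.
\end{thm}

\begin{proof}
Let $N$ be a multiple of $4r$. Take $A_k=P_{kh,(k+1)h}$, $p_k=\sqrt r\,p$ and $b_k=b$. For $k=ar+j-1$ with $1\le j\le r$, put
\[
\omega_k=\bigl(W^j_{(a+1)rh}-W^j_{arh}\bigr)/\sqrt{rh}.
\]
Let $w_k=4/(T|b|_\infty)$ for $k\ge3N/4$ and $w_k=0$ otherwise. Assumptions \ref{a:mix}--\ref{a:input} then hold with parameters independent of $N$.

Apply Theorem \ref{thm:main} and Remark \ref{r:general} to $\E_{N-1}\xi$, and absorb the constant value of $w_k$ into $U$. We obtain $\F^W_{T/2}$-measurable variables $U^N$ with $\|U^N\|\le K\|\xi\|$ such that, for every $x$,
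\begin{equation}\label{eq:lim}
\bE_{0,x}\E\Bigl[Z_{0,N}\xi(X_T)+U^NZ_{0,N/2}\,h\sum_{3N/4\le k<N}b(X_{kh})\Bigr]\longrightarrow0 .
\end{equation}
Fix a path of $X$. By independence and the Cameron--Martin formula,
\[
\E Z_{0,N}^2=\prod_k\bigl(1+rh\,p^j(X_{kh})^2\bigr),\qquad
\E[Z_{0,N}Z_T]=\prod_k\Bigl(1+p^j(X_{kh})\int_{arh}^{(a+1)rh}p^j(X_t)\,dt\Bigr).
\]
The function $t\mapsto p(X_t)$ is bounded and c\`adl\`ag, so both products tend to $\exp\int_0^T\sum_jp^j(X_t)^2dt=\E Z_T^2$. Thus $Z_{0,N}\to Z_T$ in $L^2$, and likewise $Z_{0,N/2}\to Z_{T/2}$. The $L^2$ norms are bounded uniformly over paths.

Let $U$ be a weak limit of a subsequence of $U^N$. Dominated convergence in \eqref{eq:lim} and the martingale property of $Z$ show that \eqref{eq:FKc} vanishes.
\end{proof}

\begin{cor}\label{cor:kernel}
Let $\X$ carry a measure under which balls of radius $\ell\le\operatorname{diam}\X$ have mass comparable to $\ell^d$. Suppose that for some $\sigma>1$, some $c>0$ and some positive nonincreasing function $\psi$, the transition densities satisfy
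\begin{equation}\label{eq:kernel}
\psi\Bigl(\frac{\operatorname{dist}(x,x')}\ell\Bigr)\le\ell^d\,P_{s,t}(x,x')\le c\Bigl(1+\frac{\operatorname{dist}(x,x')}\ell\Bigr)^{-d-\sigma},\qquad\ell=(t-s)^{1/\sigma},
\end{equation}
for $0\le s<t\le T$. Then the conclusion of Theorem \ref{thm:cont} holds for every bi-Lipschitz embedding $p:\X\to\R^r$ and every continuous $b\ge0$ with $b\not\equiv0$. The cost depends on the process only through $\sigma$, $c$ and $\psi$.
\end{cor}

\begin{proof}
If $\operatorname{dist}(x,x')\le\ell$, the densities from $x$ and from $x'$ are both at least $\psi(2)\ell^{-d}$ on the ball of radius $\ell$ about $x$. This gives (i) with $\tau_n$ a multiple of $n^{-\sigma}$, and such a sequence satisfies \eqref{eq:crit}. Since $\sigma>1$, the upper bound gives mean displacement $O(\ell)$, which is (ii). For $t-s\ge T/4$ the density is bounded below on all of $\X$, which gives (iii).
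\end{proof}

The bounds \eqref{eq:kernel} are known in the following cases.
\begin{enumerate}
\item The operator $\mathcal L_t=\nabla\cdot a(t,x)\nabla$ on a torus, where $a$ is symmetric, measurable and $\lambda^{-1}I\le a\le\lambda I$. Here $\sigma=2$, by Aronson's estimates \cite{Aro}. The cost depends on $a$ only through $\lambda$, so it is uniform under arbitrary oscillations in space and time.
\item Brownian motion on the Sierpi\'nski gasket, with $\sigma=\log5/\log2$ \cite{Bar}. One may take for $p$ the inclusion in the plane.
\item Symmetric jump processes on a compact $d$-set whose jump kernel is comparable to $|x-x'|^{-d-\sigma}$, with $1<\sigma<2$ \cite{CK}.
\end{enumerate}
Eigenfunctions that vanish on open sets occur in the first case for suitable $a$ when $d\ge3$ \cite{Fil}, and in the second case \cite{BK}. If $p=0$, even an arbitrary function-valued control supported in such a set cannot affect them.

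\begin{rmk}
The restriction $\sigma>1$ cannot be removed. On the circle take $\mathcal L=-(-\Delta)^{\sigma/2}$ with $\sigma\le1$, $p=(\cos x,\sin x)$, $b=1$ and $\xi=\cos nx$. Integrate \eqref{eq:FKc} against $\pi^{-1}\cos nx\,dx$. The first term gives $e^{-Tn^\sigma}$. By rotation invariance, $\pi^{-1}\int\cos nx\,\bE_{0,x}[Z_t]\,dx$ has no Wiener chaos of order below $n$, so its second moment is at most $4\sum_{s\ge n}T^s/s!$. The norm of any null control therefore tends to infinity with $n$.
\end{rmk}

\section{Conclusion}\label{sec:concl}

For backward systems with Markov coefficients that satisfy Assumptions \ref{a:mix}--\ref{a:input}, the martingale term lets one input work at a cost independent of the dimension whenever $\sum_n\tau_n\log n<\infty$. Resolving the scale $1/n$ through the noise costs $n^{O(n)}$, and the series measures the time that local mixing needs to pay for this. Theorem \ref{thm:sharp} shows that the condition, including its logarithm, cannot be weakened among sequences with $\inf_nn^{3/2}\tau_n>0$. That theorem concerns classes of systems and uses time-varying coefficients. We have not determined the exact threshold for time-invariant chains, nor whether Theorem \ref{thm:main} survives when the matrices $A_k$ depend on the past noise.

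\end{document}
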